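\documentclass[a4paper,twoside,11pt,reqno]{amsart}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\e}{\varepsilon}

\title{A short greedy proof of $\varepsilon$-isometric dimension reduction for incompressible subsets of $L_p$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $p\in[1,\infty)$ and suppose that $x_1,\ldots,x_n\in L_p(\mu)$ satisfy $\|\max_i|x_i|\|_{L_p(\mu)}\leq K$. We give a short, self-contained proof of a theorem of Eskenazis (2021): for every $\e>0$, the $p$-th powers of the distances between these points can be reproduced up to an additive error $\e$ in $\ell_p^d$, where
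$$d\leq \frac{10(2K)^{2p}\log n}{\e^2}.$$
The coordinates are chosen one at a time by a multiplicative weights rule, so the proof is itself a greedy algorithm. It uses only that a function with zero integral takes a nonpositive value and that $\log(1+t)\geq t-t^2$ for $t\geq-\frac12$. A few more lines give the bound $d\leq 66(2KD)^p\e^{-2}\log n$, where $D$ is the diameter of the point set.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Dimension reduction in $L_p$}
We write $\ell_p^d$ for $\R^d$ with the norm $(\sum_{s=1}^d|a_s|^p)^{1/p}$, and we agree that $\ell_p^0=\{0\}$. Logarithms are natural. By the Johnson--Lindenstrauss lemma \cite{JL84}, any $n$ points of a Hilbert space can be placed in $\ell_2^d$, with $d=O(\e^{-2}\log n)$, so that their distances change by a factor of at most $1+\e$. The situation is different for other exponents (see the survey \cite{Nao18}). Brinkman and Charikar \cite{BC05} showed that bounded distortion can require polynomial dimension when $p=1$, and Naor and Ren \cite{NR26} recently ruled out logarithmic dimension when $p>2$. In the positive direction, the preprint \cite{OAI26} obtains dimension $n^{o(1)}$ for every fixed $p\in(1,\infty)$ and every fixed distortion greater than $1$, by embeddings that need not be linear.

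\subsection{Incompressible sets}
Eskenazis \cite{Esk21} found that logarithmic dimension suffices for every $p\in[1,\infty)$ if the error is additive and the points have a common majorant of bounded norm. In his terminology, $x_1,\ldots,x_n\in L_p(\mu)$ form a \emph{$K$-incompressible} family if
\begin{equation}
\big\|\max_{i\in\{1,\ldots,n\}}|x_i|\big\|_{L_p(\mu)}\leq K.
\end{equation}
The purpose of this note is to give a simpler proof of his main theorem.

\begin{theorem}[Additive dimension reduction for incompressible families]\label{thm:main}
Let $p\in[1,\infty)$, $n\in\N$ and $K,\e\in(0,\infty)$. If $\mu$ is a measure and $x_1,\ldots,x_n\in L_p(\mu)$ are $K$-incompressible, then there are an integer $0\leq d\leq\frac{10(2K)^{2p}\log n}{\e^2}$ and vectors $y_1,\ldots,y_n\in\ell_p^d$ with
\begin{equation}\label{eq:main}
\forall\ i,j\in\{1,\ldots,n\},\qquad \Big|\,\|y_i-y_j\|_{\ell_p^d}^p-\|x_i-x_j\|_{L_p(\mu)}^p\Big|\leq\e.
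\end{equation}
\end{theorem}

This is \cite[Theorem~2]{Esk21}, where $\mu$ is a probability measure, $\e<1$ and the constant is $32e^2$ in place of $10$. (In either version, one has to allow $d=0$ when the bound on $d$ is less than $1$.) It is also shown in \cite{Esk21} that the embedding can be taken to be linear and can be found greedily. Both properties can be read off from our proof; see Remark~\ref{rem:linear} and Corollary~\ref{cor:alg}.

\subsection{Method of proof}
The argument of \cite{Esk21} changes the measure so that the $x_i$ become bounded and then reduces to simple functions. Following Ball \cite{Bal90}, it views their distance matrix as a convex combination of distance matrices of points on the line. This combination is shortened by Maurey's empirical method \cite{Pis81}, which calls for symmetrization and for the type $2$ constant of $\ell_\infty^N$, estimated through $\ell_{\log N}^N$. The algorithm needs a further theorem, due to Ivanov \cite{Iva21}, on uniformly smooth spaces. A sketching result for bounded functions in the same spirit appears in \cite[Section~6]{Iva26a}.

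There is a standard way to shorten this route. One samples independent points with density proportional to $\max_i|x_i|^p$, as in sensitivity sampling \cite{LS10}, and applies Hoeffding's inequality \cite{Hoe63} with a union bound, as in \cite{Alt94}. This even gives a smaller constant than ours, but it leaves the main estimate inside Hoeffding's inequality. Written in full, that proof needs a bound on a moment generating function, independence and Markov's inequality, and it has to be derandomized before it yields a greedy algorithm (compare \cite[Section~4]{You95}).

We dispense with all of these steps. For each pair $i<j$, let $f_{ij}(\omega)$ be the normalized error made by using the single point $\omega$ as a coordinate. We keep track of the sum of the products $\prod_s(1\pm\lambda f_{ij}(\omega_s))$. The change in this sum is \emph{linear} in the errors at the newest point, and these errors have mean zero. So the sum can be kept from increasing with no estimate at all. Taking a logarithm at the end gives the theorem.

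The device itself is not new: it is the method of multiplicative weights. Young \cite{You95} minimizes a similar sum of products greedily in order to find sparse strategies in matrix games. The update by signed linear factors and its analysis through $\log(1+t)\geq t-t^2$ are those of Cesa-Bianchi, Mansour and Stoltz \cite[Lemmas~1 and~2]{CMS07}. Greedy selection with exponential potentials is used in \cite{Zou12,Iva26b}. The weight $\max_i|x_i|^p$ and the form of the vectors $y_i$ are taken from \cite{Esk21}, where the weight is traced to Maurey \cite{Mau74}. Our contribution is the observation that one such update, applied directly to the functions $x_i$, proves the theorem and its algorithmic form together. No result from these papers is assumed in the proof.

\subsection{Dependence on the diameter}
The same computation allows one of the two factors $(2K)^p$ to be replaced by the $p$-th power of the diameter, which is never larger.

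\begin{theorem}[A bound linear in $K^p$]\label{thm:diam}
Under the assumptions of Theorem~\ref{thm:main}, let $D=\max_{i,j}\|x_i-x_j\|_{L_p(\mu)}$. Then \eqref{eq:main} can be achieved with $0\leq d\leq\frac{66(2KD)^p\log n}{\e^2}$.
\end{theorem}

For subsets of the unit ball, the dimension therefore grows like $K^p$ rather than $K^{2p}$. When $p\neq2$, this exponent cannot be lowered for linear embeddings (Remark~\ref{rem:sharp}).

\section{Proof of Theorem \ref{thm:main}}

We shall use the inequality
\begin{equation}\label{eq:log}
\forall\ t\geq-\tfrac12,\qquad \log(1+t)\geq t-t^2.
\end{equation}
It holds because the difference of the two sides vanishes at $0$ and has derivative $\frac{t(1+2t)}{1+t}$, which has the sign of $t$ on $(-\frac12,\infty)$.

\subsection{The greedy construction}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix real-valued representatives of the $x_i$, and put $h=\max_i|x_i|$ and $\Omega=\{h>0\}$. Decreasing $K$, we may assume that $K=\|h\|_{L_p(\mu)}$. Since $|x_i-x_j|\leq2h$, all the distances are at most $2K$. Hence $d=0$ works if $n=1$ or $(2K)^p\leq\e$. Otherwise, set
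\begin{equation}\label{eq:param}
\lambda\eqdef\frac{\e}{2(2K)^p}<\frac12\qquad\text{and}\qquad d\eqdef\Big\lceil\frac{2\log n}{\lambda^2}\Big\rceil\leq\frac{5\log n}{2\lambda^2}=\frac{10(2K)^{2p}\log n}{\e^2}.
\end{equation}
For $i<j$ and $\omega\in\Omega$, let
\begin{equation}\label{eq:f}
f_{ij}(\omega)\eqdef\frac{|x_i(\omega)-x_j(\omega)|^p}{(2h(\omega))^p}-\frac{\|x_i-x_j\|_{L_p(\mu)}^p}{(2K)^p}.
\end{equation}
Both fractions lie in $[0,1]$, so $|f_{ij}|\leq1$. Moreover $\int_\Omega f_{ij}h^p\diff\mu=0$, so no linear combination of the $f_{ij}$ is strictly positive on all of $\Omega$.

We choose $\omega_1,\ldots,\omega_d\in\Omega$ in turn, and consider
\begin{equation}\label{eq:phi}
\Phi_k\eqdef\sum_{i<j}\ \sum_{\sigma=\pm1}\ \prod_{s=1}^k\big(1+\sigma\lambda f_{ij}(\omega_s)\big),\qquad \Phi_0=n(n-1).
\end{equation}
Once $\omega_1,\ldots,\omega_{k-1}$ are fixed, $\Phi_k-\Phi_{k-1}$ is a linear combination of the $f_{ij}$, evaluated at $\omega_k$. We can therefore choose $\omega_k$ so that $\Phi_k\leq\Phi_{k-1}$. Thus $\Phi_d\leq n^2$. The products that make up $\Phi_d$ are positive, so each of them is at most $n^2$. Taking logarithms and using \eqref{eq:log} for both signs $\sigma$, we get
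\begin{equation}\label{eq:key}
\forall\ i<j,\qquad \Big|\frac1d\sum_{s=1}^d f_{ij}(\omega_s)\Big|\leq\frac{2\log n}{\lambda d}+\frac{\lambda}{d}\sum_{s=1}^d f_{ij}(\omega_s)^2.
\end{equation}
By \eqref{eq:param} and $|f_{ij}|\leq1$, the right-hand side is at most $2\lambda$. Now define
\begin{equation}\label{eq:y}
y_i\eqdef\frac{K}{d^{1/p}}\Big(\frac{x_i(\omega_1)}{h(\omega_1)},\ldots,\frac{x_i(\omega_d)}{h(\omega_d)}\Big)\in\ell_p^d.
\end{equation}
Then, by \eqref{eq:f},
\begin{equation}\label{eq:error}
\forall\ i<j,\qquad \|y_i-y_j\|_{\ell_p^d}^p-\|x_i-x_j\|_{L_p(\mu)}^p=\frac{(2K)^p}{d}\sum_{s=1}^d f_{ij}(\omega_s),
\end{equation}
and this is at most $2\lambda(2K)^p=\e$ in absolute value.
\end{proof}

\subsection{Linearity and running time}

\begin{remark}\label{rem:linear}
The vectors $y_i$ are the images of the $x_i$ under a linear map. To see this, choose representatives for a basis of $X=\mathrm{span}\{x_1,\ldots,x_n\}$ and extend the choice linearly to $X$. Point evaluations are then linear functionals on $X$, and \eqref{eq:y} says that $y_i=Tx_i$, where $Tz=Kd^{-1/p}\big(z(\omega_s)/h(\omega_s)\big)_{s=1}^d$.
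\end{remark}

The proof is a greedy procedure on any measure space: each step asks for a point at which an explicit function of mean zero is nonpositive. For finite data, such a point can be found by inspection. We count exact arithmetic operations, comparisons and evaluations of powers and logarithms at unit cost.

\begin{corollary}\label{cor:alg}
If the measure $\mu$ in Theorem~\ref{thm:main} is supported on $m$ points, then a deterministic greedy algorithm computes $y_1,\ldots,y_n$ in $O(mn^2(d+1))$ operations.
\end{corollary}

\begin{proof}
Tabulate $h$ and the $f_{ij}$ in $O(mn^2)$ operations, and store the current values of the $n(n-1)$ products in \eqref{eq:phi}. At step $k$, compute $\Phi_k$ for each of the at most $m$ candidates for $\omega_k$, take a minimizer and update the products. This costs $O(mn^2)$ operations per step. After $d$ steps, output \eqref{eq:y}.
\end{proof}

\section{Proof of Theorem \ref{thm:diam}}

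The only change is a better bound for the squares in \eqref{eq:key}. As in the proofs of Rudelson-type sampling estimates (see \cite[Section~2.1]{Iva26b}), the gain comes from the nonnegativity of the quantities being averaged.

\begin{proof}[Proof of Theorem \ref{thm:diam}]
Again we may assume that $K=\|h\|_{L_p(\mu)}$, and we have $D\leq2K$. If $D^p\leq\e$, take $d=0$. Otherwise $n\geq2$ and $(2KD)^p>\e^2$, and we set
\begin{equation}
\lambda\eqdef\frac{\e}{8D^p}<\frac12\qquad\text{and}\qquad d\eqdef\Big\lceil\frac{64(2KD)^p\log n}{\e^2}\Big\rceil\leq\frac{66(2KD)^p\log n}{\e^2}.
\end{equation}
The derivation of \eqref{eq:key} and \eqref{eq:error} is valid for all $\lambda\in(0,\frac12]$ and $d\geq1$, so we may run the construction with these parameters. Fix $i<j$. Denote by $F$ the left-hand side of \eqref{eq:key} and by $a$ the second fraction in \eqref{eq:f}, so that $0\leq a\leq D^p/(2K)^p$. Since $-a\leq f_{ij}$ and $|f_{ij}|\leq1$, we have $f_{ij}^2\leq|f_{ij}|\leq f_{ij}+2a$. Hence \eqref{eq:key} gives
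\begin{equation}
F\leq\frac{2\log n}{\lambda d}+\lambda(F+2a).
\end{equation}
As $\lambda\leq\frac12$, the term $\lambda F$ can be absorbed into the left-hand side, and we obtain
\begin{equation}
(2K)^pF\leq\frac{4(2K)^p\log n}{\lambda d}+4\lambda D^p\leq\frac\e2+\frac\e2.
\end{equation}
In view of \eqref{eq:error}, this is \eqref{eq:main}.
\end{proof}

\begin{remark}\label{rem:sharp}
Any $n$ points in the unit ball of $\ell_p$ are $n^{1/p}$-incompressible, because $\max_i|x_i|^p\leq\sum_i|x_i|^p$. By Theorem~\ref{thm:diam} and Remark~\ref{rem:linear}, they admit a linear embedding satisfying \eqref{eq:main} with $d\leq66\cdot4^p\e^{-2}n\log n$. On the other hand, suppose that $p\neq2$ and $\e=\frac12$. Then \cite[Theorem~6]{Esk21}, which builds on \cite{LMN05}, provides for arbitrarily large $n$ an $n$-point subset of the unit ball of $\ell_p$ for which every linear embedding satisfying \eqref{eq:main} has $d\geq3^{-2/|p-2|}\cdot\frac{n-1}{2}$. Consequently, for $p\neq2$ and $q<p$, no bound of the form $C(p,\e)K^q\log n$ holds for linear embeddings of $K$-incompressible subsets of the unit ball.
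\end{remark}

\end{document}
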